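# Posterior Replay: The Worst-Case Price of Amortizing Sequential Bayesian Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized experimental design trains a network offline and lets it choose each experiment at deployment. This presumes that a network of practical size can compete with the optimal adaptive policy. We determine, up to constant factors, how many extra experiments such a network needs in the worst case. For any model with an explicit likelihood and conditionally independent outcomes, we convert any $T$-step policy into one that stores $O(LT\log L)$ designs and evaluates $L$ likelihoods per step. In $O(T\log L)$ steps it gains the information certified by the original policy's $L$-sample contrastive bound, up to any fixed fraction of $\log L$. The logarithmic factor is necessary. We construct models with $n$ parameter values in which the optimal policy gains nearly $\log n$ nats in $T$ steps, while every network of size up to $\exp(n^{\Omega(1)})$ gains only $O(C)$ nats in $CT$ steps. These models have exponentially many designs and outcomes. For models given by explicit tables, we show that no constant factor suffices for polynomial-size networks unless $\mathrm{PSPACE}=\mathrm{MA}$.

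## 1 Introduction

An adaptive experiment uses early observations to decide what to measure next. Bayesian optimal experimental design (BOED) makes these decisions by maximizing the expected information gain (EIG) about an unknown parameter (Lindley, 1956). The required computation is often too slow for a live experiment.

Deep Adaptive Design (DAD; Foster et al., 2021) moves this computation offline. It trains a *design network*, which maps past data to the next design, on a contrastive lower bound for the total EIG. The network is fast to run and can plan ahead. Its authors raised the possibility of an *amortization gap*, a loss of information caused by committing to a network in advance, but found little sign of one in their experiments.

Part of such a gap can come from imperfect training, and more offline computation may remove that part. We study the part that no training can remove. Consider a survey designer with unlimited preparation time, whose finished questionnaire must run on a phone. The optimal policy is a tree with exponentially many branches. How many more questions must the phone ask to learn as much as the tree?

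We show that the worst-case factor is logarithmic in the number $L$ of contrastive samples. In other words, it is proportional to the largest amount of information that the training objective can certify.

Our upper bound comes from a method that we call **Posterior Replay**. It stores design sequences from simulated runs of a given policy and replays them, choosing among them by posterior sampling. It needs an explicit likelihood and conditionally independent outcomes, but no smoothness or separation conditions. With $O(\varepsilon^{-2}\log L)$ times as many experiments, it recovers the policy's contrastive bound up to $(\varepsilon+o(1))\log L$ (Theorem 1).

We then show that no architecture improves on this factor for all models. In specially constructed discrete models with $n$ parameter values, each further multiple of the budget buys a network only a constant number of nats. This holds even for networks of size exponential in a power of $n$, and needs no complexity assumption (Theorem 2).

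Those models have large design spaces. Our last result shows that an obstruction remains when the model is an explicit table, so that exact inference and exact myopic design are easy. Under a standard complexity assumption, polynomial-size networks cannot catch up with any constant multiple of the budget. Under a stronger one, a multiple of $(\log n)^{1-\delta}$ is also insufficient (Theorem 3 and Corollary 4).

## 2 Background

A *model* consists of a prior $p(\theta)$ and a jointly measurable likelihood density $p(y\mid\theta,\xi)$, where $\xi$ is the design and $y$ the outcome. All spaces are standard Borel. Outcomes are conditionally independent given $\theta$ and the designs. Any design may be used at any time and any number of times. Logarithms are natural unless marked otherwise.

### 2.1 Policy-based BOED

A policy $\pi$ maps the history $h_{t-1}=(\xi_1,y_1,\dots,\xi_{t-1},y_{t-1})$ to the design $\xi_t$. Write $P_\theta$ for the law of $h_T$ under $\theta$. The total EIG and its optimum are

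$$\mathcal I_T(\pi)=I(\theta;h_T),\qquad \mathcal I_T^*=\sup_\pi \mathcal I_T(\pi).$$

Policies are deterministic unless we say otherwise. The EIG of a randomized policy is the average over its random seed, so some fixed seed does at least as well.

### 2.2 Contrastive information bounds

DAD maximizes the sequential Prior Contrastive Estimation (sPCE) bound

$$\mathcal L_T(\pi,L)=\mathbb E\left[\log\frac{p(h_T\mid\theta_0,\pi)}{\frac1{L+1}\sum_{\ell=0}^Lp(h_T\mid\theta_\ell,\pi)}\right],$$

where $\theta_0,\dots,\theta_L$ are independent prior draws and $h_T\sim P_{\theta_0}$. It is at most $\min\{\mathcal I_T(\pi),\log(L+1)\}$. If the history is instead generated by $\theta_{\ell^*}$ for a uniformly random index $\ell^*$, symmetry gives

$$\mathcal L_T(\pi,L)=I(\ell^*;h_T\mid\theta_{0:L}).\tag{1}$$

## 3 Measuring the Amortization Gap

By a *network of size $S$* we mean a Boolean circuit with at most $S$ gates that maps histories to designs. Up to polynomial changes in size, this covers finite-precision neural networks of every architecture, including any inference or retraining performed during deployment. We place no limit on the computation used to find the network.

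We compare a network run for $CT$ steps with the optimal policy run for $T$ steps, and call the integer $C$ the *overhead*.

Hardness of training does not by itself imply an overhead. In a noiseless model with $n$ parameter values, finding an optimal decision tree is NP-hard (Hyafil and Rivest, 1976). Yet a policy for such a model makes decisions at no more than $nT$ reachable histories, so a small lookup table amortizes it exactly. With noise, the number of reachable posteriors can be exponential even when very little has been learned. Our lower bounds exploit this.

## 4 Posterior Replay

We start from an arbitrary $T$-step policy $\pi$, the *teacher*. It may be the optimal policy, and it is used only offline.

> **Algorithm 1: Posterior Replay**
>
> **Input:** model, teacher $\pi$, number of particles $L$, overhead $C$.
>
> **Offline.** Draw $\theta_1,\dots,\theta_L$ from the prior. For each $\ell$, simulate $C$ independent runs of $\pi$ under $\theta_\ell$ and store their design sequences.
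>
> **At deployment.** For each round $k=1,\dots,C$:
> 1. Select $\ell$ with probability proportional to the likelihood of all data so far under $\theta_\ell$ (arbitrarily, if all these likelihoods vanish).
> 2. Perform the $T$ designs in the $k$th stored sequence of $\theta_\ell$, without adapting them.

When the parameter space is finite, *exact replay* uses every parameter value as a particle and selects from the exact posterior.

### 4.1 Information guarantee

**Theorem 1 (Replay).** *Let $\pi$ be any policy in any model, let $T,C\ge1$, and let $0<\varepsilon<1$.*

*(a) If there are $n$ parameter values, exact replay $\hat\pi$ satisfies*

$$\mathcal I_{CT}(\hat\pi)\ \ge\ \min\left\{\frac{\varepsilon^2C}{700},\ \mathcal I_T(\pi)-\varepsilon\log n-\log2\right\}.$$

*(b) For any parameter space, any $L\ge1$ and $n=L+1$, Algorithm 1 satisfies*

$$\mathcal I_{CT}(\hat\pi)\ \ge\ \min\left\{\frac{\varepsilon^2C}{700},\ \mathcal L_T(\pi,L)-\varepsilon\log n\right\}-c_0\log(C+\log n),$$

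*where $c_0$ is an absolute constant.*

The proof is in Appendix A.1. Once $C\ge700\varepsilon^{-2}\log n$, the second term of each minimum applies.

The proof rests on a dichotomy. Either a round of replay gains a constant amount of information, or two posterior samples would give the teacher nearly the same distribution of histories. In the second case, the teacher has little left to learn.

### 4.2 Architecture

The log-likelihoods in step 1 form a sum-pooled representation of the kind used in DAD, with encoder $E(\xi,y)=(\log p(y\mid\theta_\ell,\xi))_{\ell\le L}$. This representation is read once per round, and the selected index is held until the round ends. The emitter is a table of $LCT$ designs. Each step uses $L$ likelihood evaluations, about as many as one step of a DAD training rollout, and no optimization over designs.

## 5 Limits of Amortization

### 5.1 A matching bound for every architecture

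**Theorem 2 (Logarithmic overhead is necessary).** *Fix $0<\varepsilon<1$. For every sufficiently large $n$ there is a finite model with a uniform prior on $n$ values, and a horizon $T\le8\varepsilon^{-1}\log n$, such that $\mathcal I_T^*\ge(1-\varepsilon)\log n$, while every network $\pi$ of size at most $2^{n^{1/4}/4}$ satisfies*

$$\mathcal I_{CT}(\pi)\le 40\,C/\varepsilon\qquad\text{for all }C\ge1.\tag{2}$$

*Designs and outcomes have $O(n^{1/4}\log\log n)$ bits.*

*If one-way permutations secure against polynomial-size circuits exist, the likelihoods can instead be taken computable by circuits of size $\mathrm{poly}(n)$. In that version, (2) holds for every sequence of networks of size $\mathrm{poly}(n)$ and all large $n$.*

The proof is in Appendix A.2. At equal budgets, the optimal policy gains nearly $\log n$ nats and a network gains $O(1)$.

In these models exact replay has size $\mathrm{poly}(n,C)$. For fixed $\varepsilon$, Theorems 1(a) and 2 therefore show that the best network gains

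$$\Theta\big(\min\{C,\log n\}\big)$$

nats, and that going from polynomial size to size $2^{n^{1/4}/4}$ changes at most the constant. The policy that attains $(1-\varepsilon)\log n$ also has $\mathcal L_T(\pi,n-1)\ge(1-\varepsilon)\log(n/2)$, so the overhead in Theorem 1(b) has the optimal order in $L$.

The construction is a cascade. Each observation gives one bit about $\theta$ at a random address. Using that bit requires a design specific to the address, and a network can store such designs for only a few addresses. A network can still guess the bit at an address it knows. Each guess halves the chance that the next experiment is informative, which cancels the greater speed of later experiments.

### 5.2 Tabular models

A model is *tabular* if it is given as a finite table of rational probabilities. Posteriors and myopic designs can then be computed in time polynomial in the size of the table.

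**Theorem 3 (Hardness with extra experiments).** *Fix $0<\varepsilon<1/3$. Given a quantified Boolean formula $\Phi$ of size $N$ and an integer $2\le C\le N$, one can construct a tabular model with a uniform prior on $n$ values and a horizon $T\le n$ such that*

$$\Phi\text{ true}\ \Rightarrow\ \mathcal I_T^*\ge(1-\varepsilon)\log n,\qquad \Phi\text{ false}\ \Rightarrow\ \mathcal I_{CT}^*\le\varepsilon\log n.$$

*Here $\log n=\Theta(C\log^2C\,\log N)$, with constants depending on $\varepsilon$. The construction is deterministic and takes time $\mathrm{poly}(n)$. The outcome alphabet has size $O(n)$.*

For constant $C$ this is a polynomial-time reduction. It limits the size of networks because a small network would be a short certificate of high EIG. Recall that MA is the class of languages with polynomial-length certificates that can be checked in randomized polynomial time. The equality $\mathrm{PSPACE}=\mathrm{MA}$ would collapse the polynomial hierarchy.

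**Corollary 4.** *Fix $0<\varepsilon<1/3$. Suppose that every tabular model with $n$ parameter values and $\mathcal I_T^*\ge(1-\varepsilon)\log n$ has a network, of size polynomial in $T$ and the size of the table, that gains $2\varepsilon\log n$ nats with overhead $C$.*

*(a) If this holds for a constant $C$, then $\mathrm{PSPACE}=\mathrm{MA}$.*

*(b) If it holds for $C=\lceil(\log n)^{1-\delta}\rceil$ with fixed $0<\delta<1$, then PSPACE has quasi-polynomial-time MA protocols.*

Both results are proved in Appendix A.3. The main difficulty is that experiments commute. Hardness proofs for sequential decisions usually make a player commit to a move before seeing the next coin toss, whereas a design policy may reorder and repeat its experiments. We use observation noise as a hash function that binds moves to coin tosses. The hidden parameter then checks a small random part of the resulting transcript.

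## 6 Related Work

Policy-based design has been extended to implicit models (Ivanova et al., 2021) and to retraining during deployment (Hedman et al., 2025). Huan et al. (2024) survey the area. We know of no earlier matching bounds on the number of experiments needed by a design network of limited size.

The closest upper bounds concern greedy rules on finite models. Chen et al. (2015) analyze information maximization, and Gan et al. (2021) analyze hypothesis identification. Both guarantees depend on a separation parameter, and both algorithms search over designs at deployment. Theorem 1 needs neither, but it does need a teacher.

Posterior sampling has been used for design by Kandasamy et al. (2019), and in amortized form by Kobiela and Gutmann (2026). Charging each round to the information it gains follows Russo and Van Roy (2016). Lemma 5 is a three-point relative of Hellinger subadditivity (Jayram, 2009). Our treatment of particles uses the sample compression argument of Littlestone and Warmuth (1986).

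The closest lower bound is that of Papadimitriou and Tsitsiklis (1987). They proved that partially observed control is PSPACE-complete, and deduced that precomputation is unlikely to yield fast optimal policies. Corollary 4 follows this reasoning. Lusena et al. (2001) proved inapproximability in the same setting. Those constructions use an evolving state, which our models lack.

The proof of Theorem 3 borrows several tools. Its protocol adapts ideas of Condon et al. (1997). Combining hash trees with probabilistically checkable proofs is due to Kilian (1992) and Micali (2000), and combining authentication tags by XOR appears in Katz and Lindell (2008). Our contribution there is to realize these mechanisms through repeatable, conditionally independent experiments, in a way that withstands a larger budget.

## 7 Discussion

The results separate two promises of amortized design. Fast deployment is always available, at a likelihood cost comparable to a training rollout and with logarithmic overhead in experiments. The full benefit of non-myopic planning is not always available, however the network is built or trained.

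**Limitations and Future Work.** Theorem 1 shows that a compact policy exists, but not that gradient training finds it. Its constants are large, and its tolerance is a fraction of $\log L$, so it says little when the teacher gains much less than $\log L$ nats. The lower bounds use artificial models with large outcome alphabets and do not predict failure on standard benchmarks. We do not know the worst-case overhead for binary outcomes. For tabular models, a gap remains between $(\log n)^{1-\delta}$ and $\log n$.

**Conclusions.** The amortization gap can be a property of the design problem itself. In the worst case, closing it to within a fixed small fraction of $\log L$ takes $\Theta(\log L)$ times as many experiments, and replaying stored design sequences achieves this.

## A Proofs

### A.1 Proof of Theorem 1

Let $d^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. We use the standard facts that $d$ is a metric, $\mathrm{KL}\ge2d^2$ and $\mathrm{TV}\le\sqrt2\,d$. For a fixed design sequence $\xi=\xi_{1:T}$, let $Q_\theta^\xi=\bigotimes_tp(\cdot\mid\theta,\xi_t)$ be the law of the outcomes when $\xi$ is replayed.

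The following lemma compares adaptive runs with replayed ones. In each term on the right, the parameter that generates the designs is different from the two being compared. This matters because a sequence that singles out only its own generator may carry little information.

**Lemma 5.** *For any three parameter values, labelled $1,2,3$,*

$$d^2(P_1,P_2)\le84\left(\mathbb E_{\xi\sim P_1}d^2(Q_2^\xi,Q_3^\xi)+\mathbb E_{\xi\sim P_2}d^2(Q_1^\xi,Q_3^\xi)\right).$$

*Proof.* Let $\delta_t^{ij}$ be the squared Hellinger distance between the laws of $y_t$ under $i$ and $j$ at design $\xi_t$. It is a function of $h_{t-1}$. Let $G_t$ be the measure on histories of length $t$ whose density is the geometric mean of their densities under $1$ and $2$. Integrating out $y_t$ turns $G_t$ into $(1-\delta_t^{12})G_{t-1}$. Hence

$$\Delta^2:=d^2(P_1,P_2)=\sum_t\int\delta_t^{12}\,dG_{t-1}.\tag{3}$$

Put $a_t=\min\{1,\sum_{s\le t}\delta_s^{23}\}$ and $b_t=\min\{1,\sum_{s\le t}\delta_s^{13}\}$. Let $\tau$ be the first time that either equals $1$, with $\tau=\infty$ if there is none. The event $\{\tau=t\}$ depends only on $h_{t-1}$.

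For $t<\tau$, the triangle inequality gives $\delta_t^{12}\le2(a_t-a_{t-1})+2(b_t-b_{t-1})$. On $\{\tau=s\}$, the terms of (3) with $t\ge s$ telescope to at most $G_{s-1}(\tau=s)$. Define

$$u_t=2(a_t-a_{t-1})+\mathbf 1\{a_{t-1}<a_t=1\},$$

and define $v_t$ in the same way from $b$. Then $\sum_tu_t\le3a_T$ and $\sum_tv_t\le3b_T$, so Cauchy–Schwarz gives

$$\Delta^2\le\sum_t\int(u_t+v_t)\,dG_{t-1}\le3\sqrt{\mathbb E_1a_T\,\mathbb E_2a_T}+3\sqrt{\mathbb E_1b_T\,\mathbb E_2b_T}.$$

For $0\le f\le1$, Minkowski's inequality gives $|\sqrt{\mathbb E_1f}-\sqrt{\mathbb E_2f}|\le\sqrt2\,\Delta$. With $\eta=\mathbb E_1a_T+\mathbb E_2b_T$, it follows that

$$\Delta^2\le3\eta+6\Delta\sqrt\eta\le21\eta+\Delta^2/2,$$

so $\Delta^2\le42\eta$. Finally, $d^2(Q_2^\xi,Q_3^\xi)=1-\prod_t(1-\delta_t^{23})\ge1-e^{-a_T}\ge a_T/2$, and likewise for $b_T$. ∎

**Proof of part (a).** Let $D_k$ be the data after $k$ rounds. For later use we allow each $D_k$ to include initial side information $D_0$ that specifies the finite model. Let $g_k=I(\theta;D_k\mid D_{k-1})$, so that the total gain is $\sum_kg_k$.

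Condition on $D_{k-1}$ and let $\mu$ be the posterior. Round $k$ uses a previously unused run of the teacher, under a parameter drawn from $\mu$ independently of $\theta$. Let $Q_\mu^\xi=\int Q_\theta^\xi\,d\mu$, and let $\theta'$ be a further independent draw from $\mu$. Then

$$\mathbb E\,d^2(Q_\theta^\xi,Q_{\theta'}^\xi)\le4\,\mathbb E\,d^2(Q_\theta^\xi,Q_\mu^\xi)\le2\,\mathbb E\,\mathrm{KL}(Q_\theta^\xi\,\|\,Q_\mu^\xi)=2g_k,$$

where the expectations also average over $D_{k-1}$. Applying Lemma 5 to three independent draws from $\mu$ gives $\mathbb E\,d^2(P_\theta,P_{\theta'})\le336g_k$. Therefore $\mathbb E\,\mathrm{TV}(P_\theta,P_{\theta'})\le\sqrt{672g_k}$.

If $\sum_kg_k\ge\varepsilon^2C/700$, we are done. Otherwise, fix a round $k$ with $g_k<\varepsilon^2/700$. We can couple $h\sim P_\theta$ and $h'\sim P_{\theta'}$ so that $B=\mathbf 1\{h\ne h'\}$ has mean at most $\varepsilon$. Given $D_{k-1}$, the history $h'$ is independent of $\theta$. Revealing $h'$, then $B$, then $h$ shows that

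$$I(\theta;h\mid D_{k-1})\le0+\log2+\varepsilon\log n.$$

Thus the teacher's gain satisfies $I(\theta;h\mid D_0)\le\sum_{j<k}g_j+\log2+\varepsilon\log n$, as required. ∎

**Proof of part (b).** If $L<2C$, then $\mathcal L_T(\pi,L)\le\log(2C)$ and the claim is trivial for large $c_0$. Assume $L\ge2C$, and let $\theta_0$ be the true parameter.

*Step 1: adding the truth to the particles.* Consider an *oracle run*, which performs exact replay on the list $\theta_0,\dots,\theta_L$ with uniform initial weights. By exchangeability, it is equivalent to a run in which the true index is uniform. By (1) and the proof of (a), with the list as $D_0$, its information about that index is

$$\mathcal J\ge\min\{\varepsilon^2C/700,\ \mathcal L_T(\pi,L)-\varepsilon\log n-\log2\}.$$

Let $N_k$ count the indices $\ell\in\{0,\dots,L\}$ whose likelihood after $k$ rounds of the real run is at least that of $\theta_0$. Define $N_k'$ likewise for the oracle run. The oracle's posterior weight on index $0$ is at most $1/N_k'$, so $\mathcal J\le\mathbb E\log(n/N_C')$.

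Given that the oracle does not select index $0$, its selection has the same law as in the real run. We can therefore couple the runs to agree until it first selects $0$. Let $\tau$ be the number of rounds completed before this happens, with $\tau=C$ if it never does. Then $N_\tau=N'_\tau$, and $\Pr(\tau<C,\ N_\tau\ge m)\le C/m$ for all $m\geq 1$. Integrating gives $\mathbb E[\log N_\tau;\tau<C]\le1+\log C$. With $N_*=\min_kN_k$, we obtain

$$\mathbb E\log(n/N_*)\ge\mathcal J-1-\log C.\tag{4}$$

*Step 2: from particle counts to prior mass.* Let $U_k$ be the prior mass of the set of parameters whose likelihood after $k$ real rounds is at least that of $\theta_0$. Generate each outcome as a function of $\theta_0$, the design and an independent uniform variable. Condition on $\theta_0$ and on these variables.

Fix a sequence of at most $C$ particle indices. There are at most $n^C$ such sequences. The data obtained by replaying this sequence, and hence the corresponding set of parameters, depend only on the named particles and their stored runs. The set is therefore independent of at least $L-C\ge n/4$ other particles.

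If the set has mass $U$ with $nU/4\ge8(C+1)\log n$, a Chernoff bound shows that it contains at least $nU/8$ particles, except with probability $n^{-(C+1)}$. By a union bound, with probability at least $1-1/n$,

$$U_k\le32(C+1)(\log n)\,N_k/n\qquad\text{for all }0\le k\le C.$$

Set $F=\log\min\{n,1/\min_kU_k\}$, which is nonnegative. Then

$$\mathbb EF\ge\mathbb E\log(n/N_*)-\log\big(32(C+1)\log n\big)-1.\tag{5}$$

*Step 3: from prior mass to information.* The variable $F$ is a function of $\theta_0$ and $D_C$. If $\theta_0$ is replaced by a prior draw independent of $D_C$, then $\Pr(U_k\le u)\le u$ for each $k$. Under this product law, $\mathbb Ee^F\le1+\int_1^n(C+1)x^{-1}dx$. The Donsker–Varadhan inequality now gives

$$I(\theta_0;D_C)\ge\mathbb EF-\log\big(1+(C+1)\log n\big).$$

The policy's seed is independent of $\theta_0$, so conditioning on it cannot reduce this information. Combining with (4) and (5) proves (b). ∎

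### A.2 Proof of Theorem 2

**The model.** Let $N=\lfloor n^{1/4}\rfloor$, $J=\lceil\log_2\log n\rceil$ and $T=\lceil3\cdot2^J/\varepsilon\rceil$. Call elements of $\{0,1\}^N$ *addresses*. Below we choose a *password function* $w:\{0,1\}^N\to\{0,1\}^N$ and, for each $\theta$, a function $\sigma_\theta:\{1,\dots,J\}\times\{0,1\}^N\to\{0,1\}$.

For $1\le j\le J+1$, a design of level $j$ is a list of $j-1$ triples $(x_i,w_i,b_i)$. It is *open* for $\theta$ if $w_i=w(x_i)$ and $b_i=\sigma_\theta(i,x_i)$ for all $i<j$. A design either *fires* or returns a blank.

- A design of level $j\le J$ fires with probability $2^{j-1-J}$. It then *issues* a uniform address $x$ and returns $(x,b)$. Here $b=\sigma_\theta(j,x)$ if the design is open, and $b$ is a fair coin otherwise.
- A design of level $J+1$ fires with probability $2^{-J}$. It then returns $\theta$ if it is open, and "no" otherwise.

**A good policy.** Start with the empty list and repeat the current design until it fires. On seeing $(x,b)$, append $(x,w(x),b)$. Every design used is open, and the expected time to learn $\theta$ is $\sum_{j\le J}2^{J+1-j}+2^J<3\cdot2^J$. By Markov's inequality, $\theta$ is learned within $T$ steps with probability at least $1-\varepsilon$. Hence $\mathcal I_T^*\ge(1-\varepsilon)\log n$.

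The expected number of copies of $\theta_0$ in $\theta_{0:n-1}$ is below $2$. So (1) and Jensen's inequality give the bound on $\mathcal L_T(\pi,n-1)$ quoted in Section 5.1.

**Choosing the passwords.** Inequality (2) is trivial for $C\ge\log n$. We therefore consider only histories of length at most $S=\lceil T\log n\rceil$.

Fix a network. Let $P_0$ be the law of its history when every design behaves as if it were not open. This law does not depend on $w$. Call a history *clean* if it does not reveal $\theta$, its issued addresses are distinct, and none of its designs contains a pair $(x,w(x))$ for an address $x$ issued anywhere in it.

Draw $w$ uniformly at random. For each address $x$, let $X_x$ be the $P_0$-probability that, within $S$ steps, $x$ is issued and $(x,w(x))$ occurs in a design. The $X_x$ are independent and lie in $[0,S2^{-N}]$. A history contains at most $JS$ proposed pairs, so $\mathbb E\sum_xX_x\le JS2^{-N}$. By Hoeffding's inequality, the sum exceeds its mean by $1/n$ with probability at most $\exp(-2^{N+1}/(nS)^2)$.

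There are only $\exp(O(N2^{N/4}))$ networks of the permitted size. Issued addresses repeat with probability at most $S^22^{-N}$. For large $n$ we can therefore fix $w$ such that

$$P_0(\text{not clean})\le2/n\quad\text{for every such network.}\tag{6}$$

**Choosing the functions $\sigma_\theta$.** Let $t=\lfloor\frac18\log_2n\rfloor$. For a function $\sigma$ and a history $h$ that does not reveal $\theta$, define:

- $m$, the number of fired designs of level at most $J$ that are open under $\sigma$;
- $G$, the event that $m\le t$ and no fired design of level $J+1$ is open;
- $\Lambda$, equal to $2^m$ if the bits returned by those $m$ designs all agree with $\sigma$, and $0$ otherwise.

When $G$ holds for $\sigma=\sigma_\theta$, we have $P_\theta(h)=\Lambda P_0(h)$.

Draw $\sigma$ from a $(J+1)S$-wise independent family, for example one output bit of a random polynomial of degree below $(J+1)S$ over $\mathbb F_{2^{N+J}}$. For clean $h$, both $m$ and $G$ depend on $\sigma$ only at addresses that appear with their correct passwords. These differ from the issued addresses, which are distinct. Hence

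$$\mathbb E_\sigma[\Lambda\mathbf 1_G]=\mathbb E_\sigma[\mathbf 1_G],\qquad\mathbb E_\sigma[m\Lambda\mathbf 1_G]=\mathbb E_\sigma[m\mathbf 1_G].\tag{7}$$

The variables on the left are bounded by $t2^t\le n^{1/8+o(1)}$. Draw the $n$ functions $\sigma_\theta$ independently from the family. For each clean $h$, the averages of these variables over $\theta$ are within $n^{-1/8}$ of (7), except with probability $\exp(-n^{1/2-o(1)})$. There are only $\exp(O(SJN))=\exp(n^{1/4+o(1)})$ histories. Fix a choice that works for all of them.

**Bounding the information.** Run the network for $CT\le S$ steps, and put $\kappa=CT2^{-J}\le4C/\varepsilon$.

First let $h\sim P_0$ and let $\sigma$ be an independent draw from the family. A design of level $j$ is then open with probability at most $2^{1-j}$. Multiplying by the firing probabilities gives

$$\mathbb Em\le\kappa,\qquad\Pr(G^c)\le\kappa/t+\kappa2^{-J}.$$

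In the actual model, let $\mathcal E$ be the event that $h$ is clean and $G$ holds for $\sigma_\theta$. By (6), (7) and the choice of the $\sigma_\theta$,

$$\Pr(\mathcal E^c)\le\frac\kappa t+\frac\kappa{\log n}+\frac2n+n^{-1/8},\qquad\mathbb E[m;\mathcal E]\le\kappa+n^{-1/8}.$$

Let $P$ be the marginal law of $h$. The information density $\log(P_\theta(h)/P(h))$ is always at most $\log n$. On $\mathcal E$ it equals $m\log2+\log(P_0(h)/P(h))$, and the positive part of the last term has mean at most $1$. For large $n$, therefore,

$$\mathcal I_{CT}(\pi)\le(\log2)\,\mathbb E[m;\mathcal E]+1+\Pr(\mathcal E^c)\log n\le8\kappa+2\le40C/\varepsilon.$$

The $\sigma_\theta$ have circuits of size $\mathrm{poly}(n)$. Exact replay can store, with each design, whether its passwords are correct. It therefore has size $\mathrm{poly}(n,C)$, as claimed in Section 5.1.

**Efficient likelihoods.** Take $w=f^{-1}$ for a one-way permutation $f$ on $N$ bits. Passwords can now be checked by evaluating $f$, so the likelihood has a circuit of size $\mathrm{poly}(n)$.

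Given a polynomial-size network, an inverter can simulate $P_0$, plant its challenge as the address at a random step, and search the designs for a preimage. Its success probability is at least $1/S$ times the probability that an issued address appears with its password. That probability is therefore negligible, so (6) holds for large $n$. The rest of the proof is unchanged. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

By padding, assume that $N$ is large. Let $u=\lceil\log_2(96C/\varepsilon^2)\rceil$. Let $\mathbb F$ be the field with $2^\lambda$ elements, where $\lambda=\lceil cu\log N\rceil$ and the constant $c$ is fixed in Step 5. Since $\lambda\le N$ for large $N$, the polynomial bounds in Steps 1 and 2 do not depend on $c$.

We use three published results.

**Arithmetization** (Shamir, 1992; Shen, 1992). There are polynomials $f_0,\dots,f_K$ over $\mathbb F$ with the following properties. The number $K$, the number of variables and the degree bound $d$ are $\mathrm{poly}(N)$. The polynomial $f_0$ is efficiently computable, and $f_K$ is the constant truth value of $\Phi$. For $k\ge1$,

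$$f_k(z)=g_k\big(z,f_{k-1}(z^{k,0}),f_{k-1}(z^{k,1})\big),$$

where $g_k$ is efficiently computable and $z^{k,b}$ is $z$ with a coordinate depending on $k$ set to $b$.

**Proofs of proximity** (Ben-Sasson et al., 2006; Dinur, 2007). From a circuit $\Gamma$ one can construct, in polynomial time, a nonadaptive verifier that tosses $O(\log|\Gamma|)$ coins and reads $O(1)$ bits of a word $W$ and a polynomial-length proof string. If $\Gamma$ accepts $W$, some proof string is always accepted. If $W$ has relative distance greater than $1/32$ from every accepted word, each proof string is accepted with probability at most $1/2$.

**Small-bias spaces** (Naor and Naor, 1993). A uniform seed of length $O(\log M+\log(1/\beta))$ efficiently generates $M$ bits whose nonempty parities all have bias at most $\beta$. By Fourier inversion, any $k$ linearly independent parities take prescribed values with probability at most $2^{-k}+\beta$.

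#### Step 1: A protocol that tolerates corrupted rounds

A *claim of level $k$* is an assertion $f_k(z)=a$. Start with the single claim $f_K(0)=1$. The protocol has $2K$ rounds and never discards a claim.

In round $j$, consider each level $k\ge1$ that has claims. Let $\gamma_k$ be the interpolating curve, of degree below $4K$, that passes at fixed arguments through the points $z^{k,0},z^{k,1}$ of all those claims. The message $M_j$ lists the current claims and gives, for each such $k$, a univariate polynomial $\psi_k$ of degree at most $4Kd$. This polynomial is meant to be $f_{k-1}\circ\gamma_k$, and its values must reproduce every claim of level $k$ through $g_k$. A coin $x_j\in\mathbb F$ then adds the claims $f_{k-1}(\gamma_k(x_j))=\psi_k(x_j)$.

A transcript is *accepting* if it follows these rules and all its claims of level $0$ are true. If $\Phi$ is true, sending the correct polynomials yields an accepting transcript for all coins.

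For a well-formed message $M$, let $\mathrm{Bad}(M)$ be the set of $x$ at which some incorrect $\psi_k$ agrees with $f_{k-1}\circ\gamma_k$. For other strings, let it be empty. In both cases $|\mathrm{Bad}(M)|\le4K^2d$.

Suppose that $\Phi$ is false. A false claim of level $k\geq 1$ forces $\psi_k$ to be incorrect. So the lowest level containing a false claim, while positive, falls in every round with $x_j\notin\mathrm{Bad}(M_j)$. It never rises. Consequently,

$$\text{every accepting transcript has }x_j\in\mathrm{Bad}(M_j)\text{ in more than }K\text{ rounds.}\tag{8}$$

#### Step 2: Local checking

Encode messages, padded to a fixed length, and coins as nonzero words of an explicit binary linear code. Take the code to have relative distance at least $1/4$ and a polynomial block length that is a power of two. A concatenated Reed–Solomon and Hadamard code suffices.

Let $\Gamma$ accept exactly the words of $4K$ blocks that encode accepting transcripts. Repeat its proximity verifier $u$ times, so that it reads $O(u)$ bits and has soundness error $2^{-u}$.

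Take a complete binary tree of depth $D=O(\log N)$. The leaves below an internal node $v_j$ hold the encoding of $M_j$, for $j\le2K$, and the remaining leaves hold the proof string. Nodes have labels in $\mathbb F$. The bit at a leaf is the first bit of its label, and **the coin $x_j$ is the label of $v_j$**.

A *record* $(v,a_0,a_1,x)$ gives the labels $a_0,a_1$ of the children of an internal node $v$, called its inputs, and the label $x$ of $v$, called its output.

Let $r$ range over the verifier's $A=N^{O(u)}$ random strings, padded so that $A\ge2^D$. Let $V(r)$ consist of the root and the internal nodes on the paths to the queried leaves, together with the path to $v_j$, inclusive, whenever the encoding of $x_j$ is queried. Then $|V(r)|\le q$ for some $q=O(uD)$.

An *opening for $r$* is a choice of one record at each node of $V(r)$, with labels that agree between parents and children, that makes the verifier accept. A deterministic automaton recognizes openings by reading each node of $V(r)$ once, in breadth-first order. Its state holds $O(u)$ labels and bits. A *token* is a tuple $(r,i,\text{state},x)$, where $i\ge1$ counts the records read and $x\in\mathbb F$.

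#### Step 3: The model

Put

$$T=\lceil5Aq/\varepsilon\rceil,\qquad\kappa=\frac{CT}{Aq}\le\frac{6C}\varepsilon,\qquad t=\lceil16\kappa q/\varepsilon\rceil,\qquad\beta=2^{-u(t+1)}.$$

The parameter $\theta=(r,s,\zeta)$ is uniform. Here $r$ is a random string of the verifier and $\zeta$ is a bit string whose length is chosen in Step 6. The seed $s$ generates, with bias $\beta$, a table $\sigma$ that assigns $u$ bits to each record and token. For a special start symbol we set $\sigma=0$.

There are three kinds of design. A design that does not fire returns a blank.

- **Hash$(v,a_0,a_1)$** fires with probability $1/c_v$. At the root $c_v=Aq$, and elsewhere $c_v=\max\{1,|\{r':v\in V(r')\}|\}$. It draws a uniform $x\in\mathbb F$ and *issues* the record $e=(v,a_0,a_1,x)$. It returns $x$ and a $u$-bit tag, which is $\sigma(e)$ if $v\in V(r)$ and uniform otherwise.
- **Check$(r',\tau,e)$** takes a token $\tau$ for $r'$, or the start symbol, and a next record $e$ that the automaton does not reject. It always fires. It draws a uniform $x$ and issues the successor token $\tau'$ with last entry $x$. It returns $x$ and a tag, which is $\sigma(\tau')\oplus\sigma(\tau)\oplus\sigma(e)$ if $r'=r$ and uniform otherwise.
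- **Reveal$(r',\tau,g)$** takes an accepting token $\tau$ for $r'$ and a guess $g\in\{0,1\}^u$. It fires with probability $1/q$. It then returns $\theta$ if $r'=r$ and $g=\sigma(\tau)$, which we call a *success*. Otherwise it returns "no".

Designs may mention records and tokens that were never issued. The model keeps no state.

#### Step 4: True formulas

Hash the encoding of the correct message $M_1$ from the leaves up to $v_1$, repeating each design until it fires. This yields $x_1$, which determines $M_2$. Continue through all rounds, then write the proof string and hash the rest of the tree.

For each $r'$, run the Check designs along its opening. Then repeat Reveal until it fires, guessing the XOR of the Check tags and the tags of the records read. When $r'=r$, this XOR telescopes to the value of $\sigma$ at the final token, so the guess is correct.

The expected number of steps is at most $\sum_vc_v+2Aq\le5Aq$. By Markov's inequality, $\mathcal I_T^*\ge(1-\varepsilon)\log n$.

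#### Step 5: False formulas

Fix any policy with $CT$ steps. We show that it succeeds with probability at most $\varepsilon/2$.

Call a history *regular* if every draw $x$ in it satisfies two conditions.

1. The draw differs from every field element in the current design and the earlier history.
2. If the design is Hash$(v_j,a_0,a_1)$, follow previously issued records down from $a_0,a_1$ to the leaves, filling unreached leaves with zeros. If the resulting block has distance less than $1/8$ from the encoding of a message $M$, then $x\notin\mathrm{Bad}(M)$.

Given a regular past, the message in condition 2 is unique and is determined before the draw. A history is therefore irregular with probability at most $CT\,(O(u)CT+4K^2d)/|\mathbb F|$. Since $CT=N^{O(u)}$, we can fix $c$ so that this is at most $\varepsilon/8$.

In a regular history, issued records have distinct outputs, and the subtree reached from a record does not change after it is issued. Also, no record or token is issued after it has been mentioned. Say that $r$ is *opened* if it has an opening made of issued records.

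**Claim 1.** *In a regular history with $\rho$ issued root records, at most a fraction $\rho2^{-u}$ of the strings $r$ are opened.*

*Proof.* Fix a root record and follow issued records downward. This determines a word $W$ and a proof string, with zeros at unreached leaves and a zero block for each unreached coin. Every opening made of issued records and using this root agrees with them.

Suppose that $W$ is within distance $1/32$ of the encoding of an accepting transcript. At most $K$ of its $4K$ blocks are then at distance $1/8$ or more from their counterparts. By (8), some round $j$ has $x_j\in\mathrm{Bad}(M_j)$ and has both blocks at distance less than $1/8$. Its coin block is nonzero, so a record at $v_j$ was reached, and its output must be $x_j$. The leaves below it decode to $M_j$. This contradicts condition 2.

Hence $W$ is far from all accepted words, and the verifier accepts for at most a fraction $2^{-u}$ of the strings $r$. Summing over root records proves the claim. ∎

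Call a step *relevant* if it is a fired Hash with $v\in V(r)$ or a Check with $r'=r$. The tag of a relevant step is a linear form over $\mathbb F_2$ in the entries of $\sigma$.

**Claim 2.** *In a regular history these forms are linearly independent. If $r$ is not opened, they remain independent after adjoining $\sigma(\tau)$ for any accepting token $\tau$ for $r$.*

*Proof.* Each form involves a newly issued item that appears in no earlier form. This proves the first statement.

For the second, trace $\tau$ backward through the Check steps that issued it and its predecessors. Since $r$ is not opened, we meet a token or record that was never issued. Let $e^*$ be the first one met.

Define $\chi(e^*)=1$. Set $\chi=0$ on the start symbol, on all other records and on all other unissued tokens. Extend $\chi$ to issued tokens in time order: if Check$(r',\tau_0,e)$ issued $\tau_1$, put $\chi(\tau_1)=\chi(\tau_0)\oplus\chi(e)$. Every observed form vanishes at $\chi$. The automaton reads each node once, so $e^*$ occurs exactly once in the ancestry of $\tau$, and $\chi(\tau)=1$. Thus $\sigma(\tau)$ is outside the span of the observed forms. ∎

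Let $P_0$ be the law of the history when all tags are uniform and every fired Reveal returns "no". Under $P_0$, take $r$ to be uniform and independent of the history. Each step is then relevant with probability at most $1/A$, so the expected number of relevant steps is at most $\kappa q$. The expected number of issued root records is at most $\kappa$.

Let $h$ be a regular history with no success and with $m\le t$ relevant steps. Claim 2 and the bias bound give

$$\Pr(h\mid r)\le P_0(h)\,2^{um}(2^{-um}+\beta)\le2P_0(h).\tag{9}$$

Here we have dropped the constraints on $s$ imposed by failed guesses, which can only increase the probability. If $r$ is not opened in $h$ and the next design is Reveal$(r,\tau,g)$, the same reasoning gives

$$\Pr(h,\ g=\sigma(\tau)\mid r)\le P_0(h)\,2^{um}(2^{-u(m+1)}+\beta)\le2^{1-u}P_0(h).\tag{10}$$

A success requires at least one of the following four events. For the second and third, we sum (9) over the shortest prefixes at which the event occurs.

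- The history is irregular. This has probability at most $\varepsilon/8$.
- A regular prefix with no success reaches $t$ relevant steps. This has probability at most $2\kappa q/t\le\varepsilon/8$.
- A regular prefix with no success and at most $t$ relevant steps opens $r$. By Claim 1, this has probability at most $2\kappa2^{-u}$.
- The first success follows a regular prefix that has at most $t$ relevant steps and does not open $r$. By (10), this has probability at most $2^{1-u}CT/(Aq)=2\kappa2^{-u}$.

The choice of $u$ gives $4\kappa2^{-u}\le\varepsilon/4$, so the total is at most $\varepsilon/2$.

#### Step 6: Information and size

Given $(r,s)$, the event of success is independent of $\zeta$. If there is no success, the history is also independent of $\zeta$. For a false formula, therefore,

$$\mathcal I_{CT}^*\le H(r,s)+\tfrac\varepsilon2\log n.$$

There are $2^{O(u\lambda)}$ designs, records and tokens. The seed has length $O(ut+u\lambda)$, so $H(r,s)=O(C\log^2C\,\log N)$. Take the length of $\zeta$ to be a sufficiently large constant multiple of $C\log^2C\,\log N$. Then $H(r,s)\le\frac\varepsilon2\log n$, both $T$ and the number of designs are at most $n$, and there are $O(n)$ outcomes. Every entry of the likelihood table is a rational number computable in time $\mathrm{poly}(n)$. This proves Theorem 3. ∎

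**Proof of Corollary 4.** Given $\Phi$, construct the model of Theorem 3 and use a network as the certificate. If $\Phi$ is true, the hypothesis supplies a network with EIG at least $2\varepsilon\log n$. If $\Phi$ is false, every network has EIG at most $\varepsilon\log n$.

The verifier simulates the network and computes the entropy of the exact posterior at the end of each run. These entropies lie in $[0,\log n]$, so $O(\varepsilon^{-2})$ runs distinguish the two cases with bounded error. For constant $C$, which we may take to be at least $2$, everything has size $\mathrm{poly}(N)$. Deciding quantified Boolean formulas is PSPACE-complete and $\mathrm{MA}\subseteq\mathrm{PSPACE}$, which proves (a).

For (b), apply Theorem 3 with overhead $C'=\lceil(\log N)^{2/\delta}\rceil$. Then $\log n=O(C'^{\,1+\delta/2}\log^2C')$. Hence $n$ is quasi-polynomial in $N$, and $\lceil(\log n)^{1-\delta}\rceil\le C'$ for large $N$. The same verifier applies. ∎
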